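\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,mathtools}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\st}{\mathit{s.t.}}
\newcommand{\qmod}[1]{\mathrm{QM}[#1]}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\Pd}{\mathscr{P}_d(S)}
\newcommand{\Rd}{\mathscr{R}_d(S)}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Conic equivalence for robust shortfall risk]
{A short proof of the conic equivalence for distributionally robust
shortfall risk portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the distributionally robust optimization (DRO) of
shortfall risk with polynomial returns, a piecewise linear loss and a moment
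ambiguity set. A theorem of Yang, Yang and Zhong says that, under strong
duality, a linear conic program gives the optimal value of this model and a
worst-case measure. We prove it by one chain of inequalities, without
partitioning the support and without dualizing the worst-case expectation.
The latter step of the earlier proof is shown to fail in general.
We also prove that strong duality is automatic when the risk threshold exceeds
the infimum of the loss. Short proofs of the convergence results for the
Moment-SOS relaxations are included.
\end{abstract}

\maketitle

\section{Introduction}

Every portfolio model starts from a choice of risk measure.
Variance was used by Markowitz \cite{Markowitz}, and Conditional Value-at-Risk
by Rockafellar and Uryasev \cite{RU}.
The shortfall risk of F\"ollmer and Schied \cite{FS} is the least amount of
cash that must be added to a position to keep its expected loss within a
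threshold $\lambda$. Loss is measured by a convex, nondecreasing and
nonconstant function, which in this paper is
\[
l(z)\coloneqq\max_{1\le j\le m}\{a_jz+b_j\}.
\]
Thus the slopes $a_j$ are nonnegative and not all zero.

Let the returns $r=(r_1,\ldots,r_n)^{\top}$ of $n$ assets be polynomials in a
random vector $\xi$ with values in $S\subseteq\re^p$, and let
$X\coloneqq\{x\in\re^n: x\ge0,\ x_1+\cdots+x_n=1\}$ be the set of portfolios.
Yang, Yang and Zhong \cite{YYZ} introduced the distributionally robust
optimization (DRO) problem
\begin{equation}\label{eq:DRO}
\left\{\begin{array}{cl}
\min\limits_{(t,x)} & t\\
\st & \sup\limits_{\mu\in\mc{M}}\E_{\mu}[l(-x^{\top}r(\xi)-t)]\le\lambda,\\
& t\in\re,\ x\in X.
\end{array}\right.
\end{equation}
The ambiguity set $\mc{M}$ consists of the probability measures $\mu$ on $S$
with $\E_\mu[[\xi]_d]\in\mc{B}$. Here $[\xi]_d=(1,\xi_1,\ldots,\xi_p^d)^{\top}$
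lists the monomials of degree at most $d$, and $\mc{B}$ is a convex set.
We take $\deg(r_i)\le d$ for all $i$, as one can always raise $d$ and leave
the new moments free.

The main theorem of that paper, \cite[Theorem~3.3]{YYZ}, links \eqref{eq:DRO}
to a dual pair of linear conic programs. If the pair has optimizers and no
duality gap, then it has the optimal value of \eqref{eq:DRO}, and the dual
optimizer yields a worst-case measure. The proof there, which is the only one
we know, has three stages. First, $S$ is partitioned by the active piece of
$l$, and the robust constraint is rewritten in terms of $m$ measures.
Second, the resulting inner problem is dualized for each $(t,x)$.
Third, complementary slackness identifies the worst-case measure.

Related models have a long history.
Portfolios under moment ambiguity are treated in \cite{DY}, and robust
shortfall risk in \cite{GX}.
Duality for moment problems is developed in \cite{Shapiro}.
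Extremal expectations of piecewise polynomials are computed in \cite{ZP} for
given moments, and in \cite{Dizon} for Wasserstein balls.
The conic approach of \cite{YYZ} extends that of \cite{NYZZ}, which handles a
single polynomial piece.
The idea that we use is to trap a problem over measures between two finite
programs that are dual to each other. It is not new.
Vandenberghe, Boyd and Comanor \cite{VBC} apply it to Chebyshev bounds, and
Zhen, Kuhn and Wiesemann \cite{ZKW} use it to avoid semi-infinite duality
theory in DRO.

\subsection*{Contribution}
We keep the measure that is built in the third stage of \cite{YYZ}, and also
the upper estimate for its expectation. That estimate is used there at the
optimizer only. Our observation is that it holds at every $(t,x)$, and then it
proves optimality as well. This has the following consequences.
\begin{itemize}
\item
We obtain \cite[Theorem~3.3]{YYZ}, with no added hypothesis, from the single
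chain \eqref{eq:chain}; see Theorem~\ref{thm:main}.
The partition, the inner dualization and the separate slackness argument are
all removed. The only outside fact needed is that the moment cone of a compact
set is closed.
\item
The shorter proof also closes a gap, because the inner dualization is not
exact in general. It can even change the optimal value
(Example~\ref{ex:gap}).
\item
Combined with a separating hyperplane, the same chain removes the strong
duality assumption whenever $\lambda>\inf l$ (Theorem~\ref{thm:auto}).
\end{itemize}

Section~\ref{sc:pre} fixes notation and recalls two standard facts.
Section~\ref{sc:trans} proves the main theorem and then examines its
hypothesis. Section~\ref{sc:sdp} treats the convergence theorems of
\cite{YYZ}. Examples follow in Section~\ref{sc:ex}, and
Section~\ref{sc:con} concludes.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
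We write $[m]=\{1,\ldots,m\}$, $e=(1,\ldots,1)^{\top}$ and
$e_1=(1,0,\ldots,0)^{\top}$.
The space $\re[\xi]_d$ of polynomials of degree at most $d$ is paired with
vectors $y=(y_\alpha)_{|\alpha|\le d}$ by
$\langle\sum_\alpha q_\alpha\xi^\alpha,y\rangle=\sum_\alpha q_\alpha y_\alpha$.
For a set $C$ on either side of this pairing, $\overline{C}$ is its closure,
$\cone(C)$ is the convex cone it generates, and $C^*$ is its dual cone.
A closed convex cone satisfies $C^{**}=C$.
Measures are nonnegative finite Borel measures, and $\delta_u$ is the unit mass
at $u$. Sums over $j$ run over $[m]$.

\subsection{Nonnegative polynomials}
Let $\Pd$ be the cone of all $q\in\re[\xi]_d$ with $q\ge0$ on $S$.
Suppose that $S=\{\xi: g_1(\xi)\ge0,\ldots,g_{m_1}(\xi)\ge0\}$ for polynomials
$g_i$, and put $g_0=1$. The quadratic module $\qmod{g}$ consists of the sums
$\sum_{i=0}^{m_1}\sigma_ig_i$ in which each $\sigma_i$ is a sum of squares (SOS).
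Requiring $\deg(\sigma_ig_i)\le2k$ defines its truncation $\qmod{g}_k$.
One calls $\qmod{g}$ archimedean if $\{\xi:q(\xi)\ge0\}$ is compact for some
$q\in\qmod{g}$. Putinar's theorem \cite{Putinar} states that an archimedean
$\qmod{g}$ contains every polynomial that is positive on $S$.
We need it only in Section~\ref{sc:sdp}.

\subsection{Moment cones}
A measure $\mu$ on $S$ represents $y$ if $y=\int[\xi]_d\,d\mu$.
Its mass is then $e_1^{\top}y$. Let $\Rd$ be the cone of all vectors that have
such a measure. The following fact is classical
(see \cite[Proposition~3.2]{Nie}):
\begin{equation}\label{eq:closed}
\text{if $S$ is compact, then $\Rd$ is closed and equals $\Pd^*$.}
\end{equation}
Indeed, the convex hull of $\{[\xi]_d:\xi\in S\}$ is compact and misses the
origin, so it generates a closed cone $C$. Since $C^*=\Pd$, we get
$C\subseteq\Rd\subseteq\Pd^*=C$.
This also shows that representing measures can be chosen finitely atomic.

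\section{Conic form of the portfolio DRO problem}\label{sc:trans}

We first recall the conic programs of \cite{YYZ} and then compare them with
\eqref{eq:DRO}.

\subsection{The dual pair}
For $j\in[m]$, define a polynomial $f_j(t,x)\in\re[\xi]_d$, a matrix $A_j$ and
a vector $c_j$ by
\[
f_j(t,x)\coloneqq\lambda-b_j+a_j\big(t+x^{\top}r(\xi)\big)
=(a_jte_1+A_jx+c_j)^{\top}[\xi]_d .
\]
Their pointwise minimum is
$f(t,x)\coloneqq\min_jf_j(t,x)=\lambda-l(-x^{\top}r(\xi)-t)$.
So a point $(t,x)\in\re\times X$ is feasible for \eqref{eq:DRO} exactly when
$\E_\mu[f(t,x)]\ge0$ for all $\mu\in\mc{M}$. With
\[
K\coloneqq\cone\big(\{\E_\mu[[\xi]_d]:\mu\in\mc{M}\}\big),
\]
the programs \cite[(3.9)--(3.10)]{YYZ} are
\begin{equation}\label{eq:P}
\left\{\begin{array}{cl}
\min\limits_{(t,x,w)} & t\\
\st & t\in\re,\ x\in X,\ w\in K^*,\\
& f_j(t,x)-w\in\Pd\ \ (j\in[m]),
\end{array}\right.
\end{equation}
and
\begin{equation}\label{eq:D}
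\left\{\begin{array}{cl}
\max\limits_{(\gamma_0,\gamma,y_1,\ldots,y_m)} &
v\coloneqq\gamma_0-\sum_jc_j^{\top}y_j\\[2pt]
\st & \sum_ja_je_1^{\top}y_j=1,\quad
\gamma_0e+\gamma+\sum_jA_j^{\top}y_j=0,\quad\gamma\ge0,\\[4pt]
& y_j\in\overline{\Rd}\ \ (j\in[m]),\quad\sum_jy_j\in\overline{K},
\end{array}\right.
\end{equation}
where $\gamma_0\in\re$ and $\gamma\in\re^n$.
For all $(t,x)\in\re\times X$, the first row of constraints in \eqref{eq:D}
gives
\begin{equation}\label{eq:id}
\sum_j\langle f_j(t,x),y_j\rangle
=t-x^{\top}(\gamma_0e+\gamma)+\sum_jc_j^{\top}y_j
=t-v-\gamma^{\top}x\le t-v.
\end{equation}

\subsection{The equivalence theorem}
In \cite[Theorem~3.3]{YYZ}, the two points below are optimizers and strong
duality is assumed. We use this only through the equality of their objective
values.

\begin{theorem}\label{thm:main}
Let $S$ be compact and $K$ closed. Let $(t^*,x^*,w^*)$ and
$(\gamma_0^*,\gamma^*,y_1^*,\ldots,y_m^*)$ be feasible for \eqref{eq:P} and
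\eqref{eq:D}, with equal objective values $t^*=v$.
Then $(t^*,x^*)$ is an optimizer of \eqref{eq:DRO}, whose optimal value is
therefore $v$. Moreover, $y^*=\sum_jy_j^*$ is represented by a positive
multiple of a measure $\mu^*\in\mc{M}$ with
\begin{equation}\label{eq:worst}
\E_{\mu^*}[f(t^*,x^*)]=\inf_{\mu\in\mc{M}}\E_\mu[f(t^*,x^*)]=0.
\end{equation}
\end{theorem}

\begin{proof}
The point $(t^*,x^*)$ is feasible for \eqref{eq:DRO}, because
$f(t^*,x^*)\ge w^*$ on $S$, and $w^*\in K^*$ means that $\E_\mu[w^*]\ge0$ for
all $\mu\in\mc{M}$.

By \eqref{eq:closed}, each $y_j^*$ is represented by a measure $\mu_j$ on $S$.
Their total mass $s$ is positive, since $\sum_ja_j\mu_j(S)=1$.
Put $\mu^*\coloneqq s^{-1}\sum_j\mu_j$. Its moment vector $y^*/s$ lies in $K$
and has first entry $1$, so it is a convex combination of moment vectors of
members of $\mc{M}$. As $\mc{B}$ is convex, $\mu^*\in\mc{M}$.

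Now let $(t,x)$ be any feasible point of \eqref{eq:DRO}.
By $f\le f_j$ and \eqref{eq:id},
\begin{equation}\label{eq:chain}
0\le s\inf_{\mu\in\mc{M}}\E_\mu[f(t,x)]\le s\,\E_{\mu^*}[f(t,x)]
\le\sum_j\int f_j(t,x)\,d\mu_j\le t-v.
\end{equation}
Hence $t\ge v=t^*$, so $(t^*,x^*)$ is optimal.
At $(t,x)=(t^*,x^*)$ both ends of \eqref{eq:chain} are zero, which gives
\eqref{eq:worst}.
\end{proof}

Any representing measures $\mu_j$ will do, so $\mu^*$ can be taken finitely
atomic. The proof of the main theorem is complete, and it does not depend on
anything below.

\subsection{The strong duality assumption}
The equality $t^*=v$ entered only in the last two sentences of the proof.
So, for compact $S$ and closed $K$, every feasible point of \eqref{eq:P} gives
one of \eqref{eq:DRO}, and \eqref{eq:chain} holds for every feasible point of
\eqref{eq:D}. The optimal values thus satisfy
\begin{equation}\label{eq:sandwich}
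\operatorname{val}\eqref{eq:D}\le\operatorname{val}\eqref{eq:DRO}
\le\operatorname{val}\eqref{eq:P}.
\end{equation}
The usual separation argument of conic duality turns these into equalities
when $\lambda>\inf l$. This covers every strictly increasing $l$, for which
$\inf l=-\infty$.

\begin{theorem}\label{thm:auto}
Let $S$ be compact, $K$ closed, $\mc{M}\ne\emptyset$ and $\lambda>\inf l$.
Then the three values in \eqref{eq:sandwich} are equal, and both
\eqref{eq:DRO} and \eqref{eq:D} have optimizers. The measure $\mu^*$ built from
any optimizer of \eqref{eq:D} satisfies \eqref{eq:worst} at every optimizer
$(t^*,x^*)$ of \eqref{eq:DRO}.
\end{theorem}

\begin{proof}
If $a_j=0$, then $b_j\le\inf l$, so $f_j$ is a positive constant.
Hence \eqref{eq:P} is feasible with $w=0$ and $t$ large.
The feasible set of \eqref{eq:DRO} is therefore nonempty. It is closed, and $t$
is bounded below on it, because $f(t,x)\to-\infty$ uniformly on $X\times S$ as
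$t\to-\infty$. So \eqref{eq:DRO} has an optimizer, and
$\tau\coloneqq\operatorname{val}\eqref{eq:P}$ is finite.

The tuples $(f_j(t,x)-w)_{j\in[m]}$ with $t<\tau$, $x\in X$ and $w\in K^*$ form
a convex set that misses the convex cone $\Pd^m$. A separating hyperplane gives
vectors $y_j\in\Pd^*=\Rd$, not all zero, such that
\begin{equation}\label{eq:sep}
\sum_j\langle f_j(t,x),y_j\rangle\le\Big\langle w,\sum_jy_j\Big\rangle
\qquad(t<\tau,\ x\in X,\ w\in K^*).
\end{equation}
Scaling $w$ shows that $\sum_jy_j\in K^{**}=K$. From now on take $w=0$.
Some $j$ has $a_j>0$ and $y_j\ne0$, since otherwise the left side of
\eqref{eq:sep} would be positive. We may thus rescale so that
$\sum_ja_je_1^{\top}y_j=1$.
Let $-\gamma_0$ be the largest entry of $\sum_jA_j^{\top}y_j$, and put
$\gamma=-\gamma_0e-\sum_jA_j^{\top}y_j\ge0$.
This is a feasible point of \eqref{eq:D}, and $\gamma^{\top}x=0$ at some vertex
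$x$ of $X$. There, \eqref{eq:id} and \eqref{eq:sep} give $t\le v$ for all
$t<\tau$. So $v\ge\tau$, the point is optimal, and the values in
\eqref{eq:sandwich} coincide. The last claim is \eqref{eq:chain} with $t=v$.
\end{proof}

\section{Semidefinite relaxations}\label{sc:sdp}

For completeness, we derive the convergence results of \cite{YYZ}.
We work under the following part of the assumptions made there.

\begin{assumption}\label{ass}
The set $S=\{\xi:g(\xi)\ge0\}$ is compact, $\cone(\mc{B})$ is closed, and
$K=\Rd\cap\cone(\mc{B})$.
\end{assumption}

The last equality is \cite[(3.7)]{YYZ}. It holds, for instance, if all points
of $\mc{B}$ have first entry $1$.
For $2k\ge\max\{d,\deg(g)\}$, let $\mathscr{T}_k$ be the cone of degree $d$
truncations of the vectors in $(\qmod{g}_k)^*$. It contains $\Rd$.
The Moment-SOS pair of order $k$ \cite[(3.12)--(3.13)]{YYZ} is
\begin{align}
&\text{problem \eqref{eq:P} with $\Pd$, $K^*$ replaced by
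$\qmod{g}_k$, $\qmod{g}_k+\mc{B}^*$;}\label{eq:Pk}\\
&\text{problem \eqref{eq:D} with $\overline{\Rd}$, $\overline{K}$ replaced by
$\mathscr{T}_k$, $\cone(\mc{B})$.}\label{eq:Dk}
\end{align}
In \eqref{eq:Pk}, $w$ still has degree at most $d$.
So \eqref{eq:Pk} restricts \eqref{eq:P}, while \eqref{eq:Dk} relaxes
\eqref{eq:D}.

The algorithm of \cite{YYZ} stops once it has verified that each $y_j$ in a
solution of \eqref{eq:Dk} lies in $\Rd$. Under Assumption~\ref{ass}, its two
outputs are then feasible for \eqref{eq:P} and \eqref{eq:D}. If their objective
values agree, Theorem~\ref{thm:main} shows that \eqref{eq:DRO} has been solved.
This is \cite[Theorem~4.2]{YYZ}.

The next statement is \cite[Theorem~4.3]{YYZ}, whose proof there ends with an
appeal to \cite[Theorem~4.7]{NYZZ}. We argue directly from \eqref{eq:id}, with
a standard limit argument as in \cite[Proposition~3.4]{Nie}.

\begin{theorem}\label{thm:conv}
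Let Assumption~\ref{ass} hold with $\qmod{g}$ archimedean.
Let $(\hat t,\hat x,q_1+q_2)$ be feasible for \eqref{eq:Pk} at some order,
where $q_1>0$ on $S$ and $q_2\in\mc{B}^*$. For each large $k$, let
$(\gamma_0^{(k)},\gamma^{(k)},Y^{(k)})$ be an optimizer of \eqref{eq:Dk}, where
$Y^{(k)}=(y_1^{(k)},\ldots,y_m^{(k)})$.
Then the sequence $Y^{(k)}$ is bounded, and all accumulation points of these
optimizers solve \eqref{eq:D}.
\end{theorem}

\begin{proof}
If $u^{(k)}\in\mathscr{T}_k$ for all large $k$, then every accumulation point
$u$ of $u^{(k)}$ lies in $\Rd$. Indeed, for $q\in\Pd$ and $\epsilon>0$,
Putinar's theorem puts $q+\epsilon$ in $\qmod{g}_k$ for all large $k$, so
$\langle q+\epsilon,u\rangle\ge0$. Now let $\epsilon\to0$ and use
\eqref{eq:closed}.

We have $Y^{(k)}\ne0$, since $\sum_ja_je_1^{\top}y_j^{(k)}=1$.
By the above, every accumulation point $(u_1,\ldots,u_m)$ of
$Y^{(k)}/\|Y^{(k)}\|$ is a nonzero element of $\Rd^m$, and
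$0\ne\sum_ju_j\in K$. In particular, \eqref{eq:D} is feasible: take one $y_j$
with $a_j>0$ to be a suitable multiple of this sum, the others zero, and
$\gamma_0$ very negative. Its optimal value $v^*$ is at most that of
\eqref{eq:Dk}, and hence finite.

The polynomials $h_j\coloneqq f_j(\hat t,\hat x)-q_2$ satisfy $h_j\ge q_1>0$ on
$S$. By \eqref{eq:id} and $q_2\in\mc{B}^*$,
\[
\sum_j\langle h_j,y_j^{(k)}\rangle\le\hat t-v^*.
\]
If $Y^{(k)}$ were unbounded, division by $\|Y^{(k)}\|$ would give
$\sum_j\langle h_j,u_j\rangle\le0$ for some tuple $(u_1,\ldots,u_m)$ as above.
This contradicts $h_j>0$. Finally, an accumulation point of the optimizers is
feasible for \eqref{eq:D} by the first paragraph and Assumption~\ref{ass}, and
its objective value is at least $v^*$.
\end{proof}

\section{Examples}\label{sc:ex}

The second stage in \cite{YYZ}, placed after (3.8) there, asserts that every
feasible $(t,x)$ of \eqref{eq:DRO} extends to a feasible $(t,x,w)$ of
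\eqref{eq:P}. Both examples below show that this can fail.
They have one asset, so we omit $x=1$, and they have $\lambda=1$.

\begin{example}\label{ex:gap}
We borrow from \cite[Example~3.7]{NPS} the compact set
\[
S=\{\xi\in\re^2:\ \xi_1\ge-1,\ 0\le\xi_2\le1,\ \xi_2\ge\xi_1^3\},
\]
of which the origin is a non-exposed face. Let $d=1$, $\mc{B}=\{e_1\}$,
$r(\xi)=\xi_1$ and $l(z)=\max\{1,z+1\}$. Then $f_1=0$ and $f_2=t+\xi_1$.
A probability measure on $S$ with mean zero is carried by $\{\xi_2=0\}$, where
$\xi_1\le0$, so it equals $\delta_0$. Thus $\mc{M}=\{\delta_0\}$, the cone $K$
is a closed ray, and \eqref{eq:DRO} has optimal value $0$.
By \eqref{eq:sandwich}, the point $\gamma_0=\gamma=0$, $y_1=0$, $y_2=e_1$ is
optimal for \eqref{eq:D}, also with value $0$.

Let $t$ and $w=w_0+w_1\xi_1+w_2\xi_2$ be feasible for \eqref{eq:P}.
Then $w_0\ge0$ and $w\le f_1=0$ on $S$. Evaluating at $(0,0)$, at $(-1,0)$ and
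at $(\epsilon,\epsilon^3)$ with $\epsilon\downarrow0$ gives $w_0=w_1=0$.
The condition $w\le f_2$ at $(-1,0)$ now reads $t\ge1$.
Since $(t,w)=(1,0)$ is feasible, \eqref{eq:P} attains the optimal value $1$.

So \eqref{eq:P} and \eqref{eq:DRO} have different values, although all
hypotheses of \cite[Theorem~3.3]{YYZ} other than strong duality hold.
Here $\lambda=\inf l$, so the strict inequality in Theorem~\ref{thm:auto}
cannot be relaxed.
\end{example}

\begin{example}
Let $S=[-1,1]$, $\mc{B}=\{e_1\}$, $r(\xi)=\xi$ and $l(z)=1+\max\{z,2z\}$.
Then $f=\min\{t+\xi,2(t+\xi)\}$, and Theorem~\ref{thm:auto} applies.

(i) For $d=2$ we have $\mc{M}=\{\delta_0\}$, and $t=0$ is optimal for
\eqref{eq:DRO}. A polynomial $w\le\min\{\xi,2\xi\}$ on $S$ with $w(0)\ge0$ would
satisfy $2\le w'(0)\le1$. So $t=0$ is infeasible for \eqref{eq:P}, which has
value $0$ but no optimizer.

(ii) For $d=1$, the set $\mc{M}$ consists of the probability measures on $S$
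with mean zero. As $f$ is concave in $\xi$, its expectation is least at
$\frac12(\delta_{-1}+\delta_1)$, where it is $(3t-1)/2$ for $|t|\le1$.
Hence $t^*=1/3$. The vector $y^*/s=e_1$ is also represented by $\delta_0$, but
$\E_{\delta_0}[f(t^*)]=1/3$. So an arbitrary representing measure of $y^*/s$
need not be a worst case. One should represent each $y_j^*$ and then add.
\end{example}

\section{Conclusions}\label{sc:con}

The optimal value of the robust shortfall risk problem lies between those of
the two conic programs of \cite{YYZ}. When they have optimizers and no gap, the
chain \eqref{eq:chain} gives both the optimality of the portfolio and a
worst-case measure, so the robust constraint never has to be reformulated
exactly. For a compact support, a closed cone $K$ and a nonempty ambiguity set,
there is no gap when $\lambda>\inf l$, while a gap can occur when
$\lambda=\inf l$.

\begin{thebibliography}{99}

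\bibitem{DY}
E.~Delage and Y.~Ye,
Distributionally robust optimization under moment uncertainty with application
to data-driven problems, \emph{Oper. Res.} 58 (2010), 595--612.

\bibitem{Dizon}
N.~D.~Dizon, Q.~Y.~Huang, T.~D.~Chuong, G.~Li and V.~Jeyakumar,
Convergent lifted Lasserre hierarchy of SDPs for minimizing expectation of
piecewise polynomial loss over Wasserstein balls,
\emph{J. Optim. Theory Appl.} 209 (2026), article 61.

\bibitem{FS}
H.~F\"ollmer and A.~Schied,
Convex measures of risk and trading constraints,
\emph{Finance Stoch.} 6 (2002), 429--447.

\bibitem{GX}
S.~Guo and H.~Xu,
Distributionally robust shortfall risk optimization model and its
approximation, \emph{Math. Program.} 174 (2019), 473--498.

\bibitem{Markowitz}
H.~Markowitz, Portfolio selection, \emph{J. Finance} 7 (1952), 77--91.

\bibitem{NPS}
T.~Netzer, D.~Plaumann and M.~Schweighofer,
Exposed faces of semidefinitely representable sets,
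\emph{SIAM J. Optim.} 20 (2010), 1944--1955; arXiv:0902.3345.

\bibitem{Nie}
J.~Nie,
Linear optimization with cones of moments and nonnegative polynomials,
\emph{Math. Program.} 153 (2015), 247--274; arXiv:1305.2970.

\bibitem{NYZZ}
J.~Nie, L.~Yang, S.~Zhong and G.~Zhou,
Distributionally robust optimization with moment ambiguity sets,
\emph{J. Sci. Comput.} 94 (2023), article 12; arXiv:2103.12315.

\bibitem{Putinar}
M.~Putinar, Positive polynomials on compact semi-algebraic sets,
\emph{Indiana Univ. Math. J.} 42 (1993), 969--984.

\bibitem{RU}
R.~T.~Rockafellar and S.~Uryasev,
Optimization of conditional value-at-risk, \emph{J. Risk} 2 (2000), 21--41.

\bibitem{Shapiro}
A.~Shapiro, On duality theory of conic linear problems, in
\emph{Semi-Infinite Programming}, Kluwer, 2001, 135--165.

\bibitem{VBC}
L.~Vandenberghe, S.~Boyd and K.~Comanor,
Generalized Chebyshev bounds via semidefinite programming,
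\emph{SIAM Rev.} 49 (2007), 52--64.

\bibitem{YYZ}
Y.~Yang, L.~Yang and S.~Zhong,
Distributionally robust shortfall risk portfolio model with moment ambiguity
sets, arXiv:2606.05996, 2026.

\bibitem{ZKW}
J.~Zhen, D.~Kuhn and W.~Wiesemann,
A unified theory of robust and distributionally robust optimization via the
primal-worst-equals-dual-best principle, arXiv:2105.00760.

\bibitem{ZP}
L.~F.~Zuluaga and J.~F.~Pe\~na,
A conic programming approach to generalized Tchebycheff inequalities,
\emph{Math. Oper. Res.} 30 (2005), 369--388.

\end{thebibliography}

\end{document}
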